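# Sharp Error Floors and Limiting Representations for Sampled Latent Dynamic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Xie showed that fitting a controllable canonical form to encoded observations recovers the latent state up to scaling, provided that the data come from a discrete-time system of that form. Data from a physical plant are instead samples of a differential equation whose input is held for a period $\delta$. We determine how far the method extends to such data for every analytic second-order plant that is affine in a single input. The least prediction error over all measurable encoders is either zero or of exact order $\delta^k$, with $k\in\{1,2,3,4,5,7\}$, and we give the conditions for each value. The pendulum has order five, and no plant exceeds order seven unless the fit is exact. For mechanical plants, near-optimal encoders still converge to a unique coordinate up to scaling and offset. This coordinate is the position distorted by a cube-root law, and the distortion does not vanish as $\delta\to0$. With several inputs and bounded model gains, noncommuting actuator directions force order one. This applies to rigid spacecraft attitude.

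## 1 Introduction

A spacecraft or robot that perceives its surroundings through a camera must infer its state from observations with no direct physical meaning. One approach trains an encoder together with a structured model of the latent dynamics. An identifiability theorem then says how the learned variables relate to the true ones.

Zhang and Xie [1] use the controllable canonical form as the structure. For affine nonlinear discrete-time systems of this form, they prove that a model with zero prediction error recovers the state up to scaling. They motivate the form with a discrete version of Newton's law and leave more general nonlinear systems open. In a sequel [2], they treat continuous-time systems with exact time derivatives. There the position is identified only up to an arbitrary invertible componentwise map.

A digitally controlled plant fits neither setting. It evolves continuously, but its input is held and its state is observed at discrete instants. Sampling generally destroys the canonical form [8], so zero error is unattainable and the theorem of [1] does not apply. This paper asks how small the error can be, and what a model that nearly attains it has learned. The contributions are as follows.

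- **Optimal error.** For every analytic second-order plant that is affine in one input, we find the exact order in $\delta$ of the optimal error. The possible orders are $1,2,3,4,5$ and $7$. The lower bounds allow arbitrary measurable encoders, chosen separately for each $\delta$.
- **Learned representation.** For mechanical plants, every model with error $o(\delta^2)$ recovers an explicit coordinate $Y(q)$. For $\ddot q=a(q)+b(q)u$ it is $Y=\int b^{-1/3}dq$. The threshold $\delta^2$ is sharp.
- **Several inputs.** If the actuator directions do not commute, the optimal order is one, even when the sparsity required of the input matrix in [1] is dropped.

## 2 Related Work

### 2.1 Identifiable Representation Learning for Controlled Systems

The argument of [1] builds on the mechanism-based approach of Ahuja, Hartford and Bengio [3, 4]. Later work treats continuous time [2] and linear Gaussian latent dynamics [5]. These results assume that the true mechanism belongs to the model class. Here it generally does not, and the mismatch itself selects the representation.

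Our lower bounds express an input through two states that are two steps apart. Such multi-step inverse models are a known tool in control from rich observations [11].

### 2.2 Controllable Canonical Forms under Sampling

A discrete-time system with a canonical form is feedback linearizable. Grizzle [6] and Jakubczyk [7] characterized feedback linearizability by involutivity conditions. The closest work to ours is that of Arapostathis, Jakubczyk, Lee, Marcus and Sontag [8], who showed that preserving this property under sampling imposes highly nongeneric conditions on the plant. The Lie bracket used below is the first of the involutivity tests. We claim no novelty for that test or for the rarity of exact models.

There are also constructive approximations, through digital control laws [9] or special discretization schemes [10]. To our knowledge, matching lower bounds, the list of possible orders and the limiting representation are new. Table 1 compares the settings.

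**Table 1.** Comparison with earlier results.

| Work | Data | Conclusion about the fit | Conclusion about the representation |
|---|---|---|---|
| [1] | discrete-time canonical form | exact | true state up to scaling |
| [2] | continuous time, exact derivatives | exact | position up to a componentwise map |
| [8] | sampled plant | exactness is nongeneric | not considered |
| This paper | sampled second-order plant | sharp order in $\delta$ | explicit limit for mechanical plants |

## 3 Materials and Methods

### 3.1 Representation and Model Learning for Sampled Single-Input Systems

#### 3.1.1 The Optimal Error

**Latent dynamic systems.** Consider the plant
$$\ddot q=a(q,v)+b(q,v)u,\qquad v=\dot q,\qquad s=(q,v).\tag{1}$$
The functions $a$ and $b>0$ are real analytic on an open rectangle. This rectangle contains a compact rectangle $K$ with nonempty interior. Let $S_t(s,u)$ be the state reached at time $t$ with $u$ held constant.

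A data point is $(g(s),u,g(s^+))$, where $s^+=S_\delta(s,u)$ and the unknown mixing function $g$ is a smooth embedding. The pair $(s,u)$ has a density on $K\times[-1,1]$ that lies between two positive constants.

**Representation and model learning.** For an encoder $f$, put $\tau=f\circ g=(\tau_1,\tau_2)$. The objective of [1] is
$$\mathcal E^2=\mathbb E\Big[\big(\tau_1(s^+)-\tau_2(s)\big)^2+\big(\tau_2(s^+)-\hat a(\tau(s))-\hat b(\tau(s))u\big)^2\Big],\qquad |\hat b|\ge1.\tag{2}$$
The constraint excludes the constant encoder. Replacing $1$ by another positive constant only rescales the problem.

Let $\mathcal E_*(\delta)$ be the infimum of $\mathcal E$ over all Borel $\tau,\hat a$ and all continuous $\hat b$ on $\mathbb R^2$. Changing the sign of $\tau$ if necessary, we assume $\hat b\ge1$.

In [1], the functions are differentiable and $\hat a(z)=\hat a_1(z)z_1+\hat a_2(z)z_2$. Our upper bounds also hold in that smaller class. The models we construct are smooth, and after adding the same large constant to $\tau_1$ and $\tau_2$ one can take $\hat a_1=\hat a/z_1$ and $\hat a_2=0$ on $\tau(K)$.

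**A normal form.** Call the plant *mechanical* if $b_v\equiv0$ and $a_{vvv}\equiv0$. Then $a_{vv}$ depends only on $q$, and we define an increasing function $Y(q)$, up to scaling and offset, by
$$\frac{Y''}{Y'}=-\frac13\Big(\frac{b'}{b}+a_{vv}\Big).\tag{3}$$
The substitution $y=Y(q)$ replaces $b'/b+a_{vv}$ by $(b'/b+a_{vv}+3Y''/Y')/Y'=0$. The plant therefore becomes
$$u=r(y)\ddot y-\tfrac12r'(y)\dot y^2+c(y)\dot y+e(y),\qquad r>0.\tag{4}$$
We put $C=-c/r$ and $D=-e'/r$.

Throughout, the constants implicit in $O(\cdot)$, $\lesssim$ and $\asymp$ do not depend on $\delta$ or on the learned model.

**Theorem 3.1.** *Take the first row of the following list whose condition holds. In rows 1–6, $\mathcal E_*(\delta)\asymp\delta^k$ as $\delta\to0$. In row 7, $\mathcal E_*(\delta)=0$ for all small $\delta$.*

| Row | Condition | $k$ |
|---|---|---|
| 1 | $b_v\not\equiv0$ | 1 |
| 2 | $a_{vvv}\not\equiv0$ | 2 |
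| 3 | $r''\not\equiv0$ or $(cr^3)'\not\equiv0$ | 3 |
| 4 | $cr'\not\equiv0$ | 4 |
| 5 | $D''\not\equiv0$ or $cD'\not\equiv0$ | 5 |
| 6 | $D'\not\equiv0$ | 7 |
| 7 | none of the above | exact |

*In particular, if $\mathcal E_*(\delta)=o(\delta^7)$ along some sequence $\delta\to0$, then an exact model exists for every small $\delta$.*

**Proof.** There are four steps.

- Step 1 defines a Lie bracket obstruction and computes its leading term in each row.
- Step 2 constructs a model with error $O(\delta^k)$.
- Step 3 derives differential estimates for a local average of an arbitrary encoder.
- Step 4 deduces the lower bounds, separately for odd and even $k$.

In Steps 1 and 2, $O(\delta^j)$ means $\delta^j$ times a function that is analytic in all variables, up to $\delta=0$, near $K\times[-1,1]$. Such a term may be differentiated in $s$ and $u$. The same convention applies to the other small time parameters.

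**Step 1.** Let $\Phi_t(s,u)=(S_t(s,u),u)$ and $V_t=(\Phi_{-t})_*\partial_u$. Moving along $V_t$ changes the held input while keeping the state at time $t$ fixed. We have $V_t=\partial_u+G_t$, where
$$G_t=-(\partial_sS_t)^{-1}\partial_uS_t=\big(\tfrac12bt^2+O(t^3)\big)\partial_q-\big(bt+O(t^2)\big)\partial_v.\tag{5}$$

The bracket $[V_{t_1},V_{t_2}]$ has no $\partial_u$ component and is antisymmetric in the two times. Also,
$$[V_t,\partial_tV_t]=(\Phi_{-t})_*[\partial_u,-b\partial_v]=0.$$
Hence the bracket is divisible by $(t_2-t_1)^3$. Since $(V_{t_1}-V_{t_2})/(t_2-t_1)$ is close to $b\partial_v$, there are unique analytic functions $\lambda,T$ with
$$[V_{t_1},V_{t_2}]=\lambda\,(V_{t_1}-V_{t_2})+T\,\partial_q,\tag{6}$$
and $\lambda$ is divisible by $(t_2-t_1)^2$.

Up to a nonvanishing factor, $T$ equals $\det(V_{t_1},V_{t_2},[V_{t_1},V_{t_2}])/(t_2-t_1)$. The flow shifts both times equally. So the order to which $T$ vanishes on $t_1=t_2$ can be read from $T(-\epsilon,\epsilon)$, which is odd in $\epsilon$. Unless $T\equiv0$, we thus have
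$$T=(t_2-t_1)^\ell\,\widetilde T,\qquad \theta(s,u):=\widetilde T|_{t_1=t_2=0}\not\equiv0,\tag{7}$$
with $\widetilde T$ analytic and $\ell\ge3$ odd.

*An integral formula.* Take $y=q$ in rows 1–2 and $y=Y(q)$ in the other rows. Use $(y,p,w)=(y,\dot y,\ddot y)$ as coordinates on the space of pairs $(s,u)$. The coordinate $w$ is affine in $u$ with positive slope. With $u$ held, the plant obeys an equation $\dddot y=R(y,p,w)$, and $V_t$ is a multiple of $Z_t=(d\Phi_t)^{-1}\partial_w$.

Variation of constants gives
$$(d\Phi_t)^{-1}d^2\Phi_t(\cdot,\cdot)=\int_0^t d^2R(d\Phi_{t'}\,\cdot\,,d\Phi_{t'}\,\cdot\,)\,Z_{t'}\,dt'.$$
Since $dZ_t=-(d\Phi_t)^{-1}d^2\Phi_t(\cdot,Z_t)$, it follows that
$$[Z_{-\epsilon},Z_\epsilon]=-\int_{-\epsilon}^{\epsilon}d^2R(\mathbf J_-,\mathbf J_+)\,Z_t\,dt.$$
Here the derivatives of $R$ are evaluated along the trajectory, and $\mathbf J_\pm=(J_\pm,\dot J_\pm,\ddot J_\pm)$ solves
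$$\dddot J=R_w\ddot J+R_p\dot J+R_yJ,\qquad \mathbf J_\pm(\pm\epsilon)=(0,0,1).$$

Let $\omega$ be a covector that annihilates $Z_{\pm\epsilon}$. Then $\chi(t)=\omega(Z_t)$ solves the adjoint problem
$$\dddot\chi+\tfrac{d^2}{dt^2}(R_w\chi)-\tfrac{d}{dt}(R_p\chi)+R_y\chi=0,\qquad \chi(\pm\epsilon)=0.$$
We normalize by $\ddot\chi(0)=1$, so that $\omega=dy+O(\epsilon)$. Applying $\omega$ to (6) shows that $\ell$ is the order in $\epsilon$ of
$$I=\int_{-\epsilon}^{\epsilon}\chi\;d^2R(\mathbf J_-,\mathbf J_+)\,dt.\tag{8}$$
It also shows that $\theta$ is the leading coefficient of $I$ times a nonvanishing function of $s$ alone.

After time is rescaled by $\epsilon$, the coefficients $R_w,R_p,R_y$ enter the two linear equations with factors $\epsilon,\epsilon^2,\epsilon^3$. Therefore
$$\begin{aligned}J_\pm&=\tfrac12(t\mp\epsilon)^2\big(1+\tfrac13R_w(t\mp\epsilon)+O(\epsilon^2)\big),\\ \chi&=\tfrac12(t^2-\epsilon^2)\big(1-\tfrac13R_wt+O(\epsilon^2)\big).\end{aligned}\tag{9}$$
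The corrections of relative order two involve only $R_w$, $\frac{d}{dt}R_w$ and $R_p$ at $t=0$. With the leading terms of $J_\pm$, the Hessian in (8) is
$$R_{ww}+2tR_{pw}+(t^2-\epsilon^2)R_{pp}+(t^2+\epsilon^2)R_{yw}+t(t^2-\epsilon^2)R_{yp}+\tfrac14(t^2-\epsilon^2)^2R_{yy}.$$
Write $M[P]=\int_{-1}^1\frac12(t^2-1)P(t)\,dt$. Then $M[1]=-\frac23$, $M[t^2]=-\frac2{15}$ and $M[t^4]=-\frac2{35}$.

*Row 1.* Here
$$R=a_qp+a_vw+(b_qp+b_vw)(w-a)/b.$$
So $R_{ww}=2b_v/b$ and $I=-\frac43(b_v/b)\epsilon^3+O(\epsilon^4)$.

*Row 2.* Now $R$ is affine in $w$, with $R_w=a_v+b'p/b$, and $I=O(\epsilon^5)$. At order $\epsilon^5$, the variable $w$ enters only through $R_{pp}$ and the time derivative of $R_{pw}$. Its coefficient is
$$a_{vvv}\,M[2t^2+(t^2-1)]=\tfrac4{15}a_{vvv}.$$

*Row 3.* Differentiating (4) gives
$$R=\frac{r''}{2r}p^3-\frac{c'}rp^2+Cw+Dp.$$
Thus $R_{ww}=R_{pw}=0$, and the coefficient of $\epsilon^5$ in $I$ is
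$$\tfrac4{15}(2R_{pp}-3R_{yw})=\frac4{15}\Big(\frac{6r''}{r}p-\frac{(cr^3)'}{r^4}\Big).$$

*Row 4.* Here $r$ is affine and $c=c_0r^{-3}$. Hence $R=\frac34C'p^2+Cw+Dp$ and $I=O(\epsilon^7)$. The corrections in (9) of relative order at most two do not involve $w$. So at order $\epsilon^7$, the variable $w$ enters only through the Hessian entries, via
$$y(t)=y+pt+\tfrac12wt^2+\cdots,\qquad p(t)=p+wt+\cdots,\qquad w(t)=w+\cdots.$$
Its coefficient is
$$C''M\big[\tfrac34t^2(t^2-1)+\tfrac12t^2(t^2+1)+\tfrac32t^2(t^2-1)+\tfrac14(t^2-1)^2\big]=-\tfrac4{105}C''.$$
This is nonzero because $C''=-20c_0(r')^2r^{-6}$.

*Row 5.* From this row on, either $c\equiv0$ or both $r$ and $c$ are constant. Thus $R=Cw+D(y)p$ with $C$ constant. The Hessian in (8) equals $\frac d{dt}(D'J_-J_+)$, so
$$I=-\int_{-\epsilon}^{\epsilon}\dot\chi\,D'(y(t))\,J_-J_+\,dt.\tag{10}$$
By (9), the coefficient of $\epsilon^7$ is
$$-\int_{-1}^1\tfrac14(t^2-1)^2\big(D''p\,t^2+\tfrac16CD'(t^2+1)\big)dt=-\tfrac4{105}D''p-\tfrac{16}{315}CD'.$$

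*Row 6.* Now $C=0$ and $D'$ is a nonzero constant. Rescale time to $[-1,1]$ and divide $J_\pm$ and $\chi$ by $\epsilon^2$. The equations become
$$\ddot J_\pm=QJ_\pm+1,\qquad \dddot\chi=Q\dot\chi,\qquad Q(t)=\epsilon^2D(y(\epsilon t)).$$
If $Q$ were even, $\dot\chi$ would be odd and $J_-J_+$ even, so (10) would vanish. The odd part of $Q$ is $\beta t+O(\epsilon^5)$, where $\beta=D'p\,\epsilon^3$. Hence the leading term of $I$ is the first variation at $Q=0$ in the direction $\beta t$. To first order in $\beta$,
$$\dot\chi=t+\beta\Big(\frac{t^4}{12}-\frac1{60}\Big),\qquad J_\pm=\frac{(t\mp1)^2}2\Big(1+\beta\Big[\frac{(t\mp1)^3}{20}\pm\frac{(t\mp1)^2}{12}\Big]\Big).$$
The leading term of $I$ is therefore
$$-\frac{D'\beta\epsilon^6}{240}\int_{-1}^1(t^2-1)^2(11t^4-2t^2-1)\,dt=\frac{16}{4725}(D')^2p\,\epsilon^9.$$

*Row 7.* Both $C$ and $D$ are constant, so $R$ is linear and $T\equiv0$. The quantity $\tilde u=\ddot y-C\dot y-Dy$ is constant while $u$ is held. It equals $u/r$ plus a function of the state at the start of the period. So $(y,\dot y)$ follows a sampled linear system driven by $\tilde u$, which is controllable for small $\delta$. Its canonical coordinates, suitably scaled, give $\mathcal E=0$.

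In summary, rows 1–6 have $\ell=3,5,5,7,7,9$, and there are two cases.

- In rows 1, 3, 5 and 6, $\theta_u\equiv0$ and $k=\ell-2$ is odd.
- In rows 2 and 4, $\theta$ is affine in $u$ with $\theta_u\not\equiv0$, and $k=\ell-3$ is even.

**Step 2.** We first derive an identity for $\lambda$. Set $(t_1,t_2)=(0,t)$, $G=G_t$ and $\mathbf b=b\partial_v$. Let $\lambda_1,T_1$ denote derivatives with respect to $t_1$. Equation (6) and its $t_1$-derivative give
$$G_u=-\lambda G+T\partial_q,\qquad [\mathbf b,G]=\lambda_1G+\lambda\mathbf b-T_1\partial_q.\tag{11}$$
Substitute these into $\partial_u[\mathbf b,G]=[\mathbf b,G_u]$. Modulo multiples of $G$,
$$(\lambda_u+\lambda^2)\mathbf b\equiv(\partial_uT_1+\lambda T_1-\lambda_1T)\partial_q+[\mathbf b,T\partial_q]=-\ell\theta_ut^{\ell-1}\partial_q+O(t^\ell).$$
Taking the determinant with $G$ and using (5), we obtain
$$\lambda_u+\lambda^2=-\frac{2\ell}{b}\,\theta_u\,t^{\ell-2}+O(t^{\ell-1}).\tag{12}$$

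*The first equation of the model.* Fix a velocity $v_*$ in the range of $K$. The orbits of $G_\delta(\cdot,0)$ are nearly vertical. Let $h_2(s)$ be constant along them, with $h_2(q,v_*)=\phi_\delta(q)$. Here $\phi_\delta$ is analytic in $(q,\delta)$ and has positive $q$-derivative. It is chosen below, and we write $\phi=\phi_0$. Define
$$h_1=h_2\circ S_{-\delta}(\cdot,0),\qquad \eta=G_\delta h_2,\qquad \Delta=h_1\circ S_\delta-h_2,\qquad H=h_2\circ S_\delta.$$

Both $\eta$ and $\Delta$ vanish at $u=0$. They satisfy
$$\eta_u=-\lambda\eta+T\partial_qh_2,\qquad \Delta_u+G_\delta\Delta=-\eta.$$
Comparing powers of $\delta$ gives
$$\eta=\delta^\ell\phi'\int_0^u\theta\,du+O(\delta^{\ell+1}),\qquad \Delta=-\int_0^u\eta\,du+O(\delta^{\ell+1}).\tag{13}$$

By (5), $h_2=\phi_\delta(q+\frac\delta2(v-v_*))+O(\delta^2)$, so
$$H_u=\phi'b\,\delta^2+O(\delta^3).$$
In row 1 we take $\phi_\delta(q)=q$. Then $\Delta$ and $H_{uu}$ are $O(\delta^3)$, which is all we need in that row.

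*The second equation of the model.* In the other rows, $b_v\equiv0$ and $\ell\ge5$. We study
$$\mu=H_{uu}/H_u^2,$$
which measures the failure of $H$ to be affine in $u$.

First take $\phi_\delta(q)=q$ and work with $y=q$. By the expansion of $J_+$ in (9), the orbits have slope $dq/dv=-\frac\delta2-\frac1{12}R_w\delta^2+O(\delta^3)$. Hence
$$h_2=q+\tfrac\delta2(v-v_*)+\tfrac{\delta^2}{12}\int_{v_*}^vR_w\,dv+O(\delta^3).$$
The fourth time derivative of $q$ is $R_{pw}w^2$ plus terms affine in $w$. Thus the leading terms of $\partial_w^2q(\delta)$ and $\partial_w^2v(\delta)$ are $\frac1{12}R_{pw}\delta^4$ and $\frac13R_{pw}\delta^3$. The chain rule gives
$$H_{ww}=\big(\tfrac1{12}+\tfrac16+\tfrac1{12}\big)R_{pw}\delta^4+O(\delta^5),\qquad H_w=\delta^2+O(\delta^3).$$
Denote the resulting $\mu$ by $\mu^0$. For a general $\phi_\delta$ we then have
$$\mu=\frac{\mu^0+\phi_\delta''/\phi_\delta'}{\phi_\delta'},\qquad \mu^0=\frac13\Big(\frac{b'}b+a_{vv}\Big)+O(\delta),\tag{14}$$
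where $\phi_\delta$ is evaluated at the previous $H$. In particular, $\mu$ is analytic at $\delta=0$.

Next we find how $\mu$ varies. Let $t=j\delta$ with $j\in\{1,2\}$, and put $\eta_j=V_tH$. Then $\eta_1=0$ and $\eta_2=\eta\circ\Phi_\delta$. Differentiate $H_u+GH=\eta_j$ once and twice in $u$. Using (11), we get
$$V_tH_u=-\lambda H_u+O(\delta^\ell),\qquad V_tH_{uu}=\partial_u^2\eta_j-2G_uH_u-G_{uu}H,$$
where
$$\begin{aligned}G_uH_u&=\lambda^2H_u+\lambda H_{uu}+O(\delta^{\ell+2}),\\ G_{uu}H&=(\lambda_u-\lambda^2)H_u+T_uH_q+O(\delta^{\ell+2}).\end{aligned}$$
Together with (7), (12) and (13), these yield
$$\begin{aligned}H_u^2\,V_t\mu&=\partial_u^2\eta_j-(\lambda_u+\lambda^2)H_u-T_uH_q+O(\delta^{\ell+1})\\&=\big[(j-1)+2\ell j^{\ell-2}-j^\ell\big]\phi'\theta_u\delta^\ell+O(\delta^{\ell+1}).\end{aligned}$$
The value of the square bracket at $j=2$ minus its value at $j=1$ is
$$c_\ell=(\ell-2)2^{\ell-1}-2\ell+2,$$
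which is positive for $\ell\ge5$.

Put $\nu=\mu\circ\Phi_{-\delta}$. The map $\Phi_\delta$ carries $V_\delta$ to $\partial_u$ and $V_{2\delta}-V_\delta$ to $G_\delta$. Therefore
$$\nu_u=O(\delta^{\ell-4}),\qquad \delta^{-1}G_\delta\nu=\frac{c_\ell\theta_u}{\phi'b^2}\,\delta^{\ell-5}+O(\delta^{\ell-4}).$$

Choose $\phi_\delta$ so that $\nu(q,v_*,0)=0$. By (14), this is a linear ordinary differential equation for $\phi_\delta'$. For a mechanical plant, it reduces to (3) at $\delta=0$, so we may take $\phi=Y$. Integrating along the orbits at $u=0$, and then in $u$, gives
$$\mu=\delta^{\ell-5}m(s)+O(\delta^{\ell-4}),\qquad m=-\int_{v_*}^v\frac{c_\ell\theta_u}{\phi'b^3}\,dv.\tag{15}$$
Thus $m\equiv0$ when $k$ is odd, and $m_v\not\equiv0$ when $k$ is even.

*The upper bound.* In each of rows 1–6, both $\Delta$ and $H_{uu}$ are now $O(\delta^{k+2})$. Take $\tau=L\delta^{-2}(h_1,h_2)$, with $L$ a large constant. This map is an embedding near $K$ for small $\delta$, because $(h_2,(h_2-h_1)/\delta)$ converges in $C^1$ to $(\phi(q),\phi'(q)v)$. So we can choose smooth $\hat a$ and $\hat b\ge1$ with
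$$\hat a(\tau(s))=L\delta^{-2}H(s,0),\qquad \hat b(\tau(s))=L\delta^{-2}H_u(s,0)$$
on $K$. Both residuals in (2) are then $O(\delta^k)$.

**Step 3.** Now let $(\tau,\hat a,\hat b)$ be any model with finite error $\mathcal E$. We use the coordinates $\zeta=(\xi,v)$ on the state space, where $\xi=h_1(s)$. They converge to $(\phi(q),v)$ as $\delta\to0$. Fix a closed rectangle $\Omega$ in the interior of the limiting image of $K$.

For $\zeta\in\Omega$, let $s_\zeta$ be the state that reaches $\zeta$ after two periods of zero input. Applying the inputs $u,u'$ instead leads to the point $\zeta+(\delta^2X,\delta W)$, where
$$\delta^2X=H(s_\zeta,u)-H(s_\zeta,0)+\Delta(S_\delta(s_\zeta,u),u'),\qquad W=b(u+u')+O(\delta).$$
As $\delta\to0$, the map $(u,u')\mapsto(X,W)$ tends to the invertible linear map $(\phi'bu,\;b(u+u'))$. It therefore has an inverse on a fixed square $[-2\rho,2\rho]^2$, with values in $[-1,1]^2$.

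Put $\sigma=H_u(s_\zeta,0)/\delta^2$. The expansions of Step 2 give
$$\sigma u=X+\delta^kP(\zeta;X,W)+O(\delta^{k+1}),$$
where, for some smooth $P_0$,
$$P=\begin{cases}-\frac12mX^2,&k\text{ even},\\[3pt] P_0(\zeta;X)+\frac12\phi'\theta\Big(\dfrac Wb-\dfrac X{\phi'b}\Big)^2,&k\text{ odd}.\end{cases}\tag{16}$$

Add the second residual of (2) for the first period to the first residual for the second period. The values of $\tau_2$ cancel. Writing $\operatorname{res}$ for the sum, we get
$$\tau_1\big(\zeta+(\delta^2X,\delta W)\big)=\alpha+\gamma\big[X+\delta^kP+O(\delta^{k+1})\big]+\operatorname{res},\tag{17}$$
with
$$\alpha(\zeta)=\hat a(\tau(s_\zeta)),\qquad \gamma(\zeta)=\hat b(\tau(s_\zeta))/\sigma\gtrsim1.$$
Let $E(\zeta)$ be the $L^2$ norm of $\operatorname{res}$ over the square. Both transitions start in $K$, and all the changes of variables have Jacobians bounded above and below. Hence
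$$\|E\|_{L^2(\Omega)}\lesssim\mathcal E.\tag{18}$$
In particular, (17) shows that $\tau_1$ is locally square integrable on the interiors of these cells.

Choose a smooth probability density $\kappa$, supported in $(-\rho,\rho)^2$ and even in each variable. Write $\langle\cdot\rangle$ for the average against $\kappa$, and define the smooth function
$$F(\zeta)=\delta^2\big\langle\tau_1(\zeta+(\delta^2X,\delta W))\big\rangle.$$
To differentiate $F$, put the derivatives on $\kappa$ and then substitute (17). For $1\le i+j\le2$, this gives the pointwise estimate
$$\delta^{2i+j-2}\,\partial_\xi^i\partial_v^jF=\gamma\,\big\langle\partial_X^i\partial_W^j(X+\delta^kP)\big\rangle+O(\gamma\delta^{k+1}+E).\tag{19}$$
No regularity of $\alpha$ or $\gamma$ is used. The same estimate holds for the derivatives of $F$ at $\zeta\pm(0,\rho\delta)$, with $\kappa$ shifted by $\pm\rho$ in $W$. The case $(i,j)=(1,0)$ shows that $\gamma\in L^2(\Omega)$.

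**Step 4.** *Odd $k$.* Choose $\Omega$ on which $\theta$ is bounded away from zero. We treat $\theta>0$, since the other sign only reverses the sign of $F_v$ below.

Evaluate $F_v(\zeta)$ from the two centers $\zeta_\pm=\zeta\mp(0,\rho\delta)$. By (16), the shifted averages of $P_W$ equal $\pm\rho\phi'\theta/b^2$. So there are constants $c_1,c_2>0$ such that, for small $\delta$,
$$\pm\delta^{-1}F_v(\zeta)\ge c_1\gamma(\zeta_\pm)\delta^k-c_2E(\zeta_\pm).$$
Adding the two inequalities and using $\gamma\gtrsim1$ gives
$$E(\zeta_+)+E(\zeta_-)\gtrsim\delta^k.$$
Integrating over a smaller rectangle and using (18), we obtain $\mathcal E\gtrsim\delta^k$.

*Even $k$.* Suppose that some models have $\mathcal E=o(\delta^k)$ along a sequence $\delta\to0$. Put $N=\|\gamma\|_{L^2(\Omega)}\gtrsim1$ and $\Gamma=F_\xi/N$. By (16), (18) and (19), each of
$$\Gamma-\gamma/N,\qquad \Gamma_v,\qquad \delta^{2-k}\Gamma_\xi+m\Gamma,\qquad \delta^{2-k}F_v/N$$
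tends to zero in $L^2(\Omega)$.

Since $k\ge2$, the functions $\Gamma$ are bounded in $H^1(\Omega)$. By Rellich's theorem, a subsequence converges in $L^2$ to a function $\Gamma_\infty$ of norm one that does not depend on $v$. In the sense of distributions,
$$-m_v\Gamma_\infty=\lim\partial_v\big(\delta^{2-k}\Gamma_\xi\big)=\lim\partial_\xi^2\big(\delta^{2-k}F_v/N\big)=0.$$
But $m_v$ is analytic and not identically zero, so it is nonzero almost everywhere. This forces $\Gamma_\infty=0$, a contradiction. ∎

**Remark 1.** The two lower bounds have different causes. For odd $k$, the data contradict every model within the set reachable in a few steps. For even $k$, the obstruction at order $\delta^k$ appears only over an extended region. The reparametrization of position that makes the input enter affinely is different at different velocities.

#### 3.1.2 The Learned Representation

Mechanical plants are exactly those with $\mathcal E_*(\delta)=o(\delta^2)$. For them, identifiability survives even though the fit is generally inexact.

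**Theorem 3.2.** *Let the plant be mechanical, define $Y$ by (3), and let $K'$ be a closed rectangle in the interior of $K$. Consider any model for which $\varepsilon_0=\delta+\mathcal E/\delta^2$ is sufficiently small. Then there are constants $\Lambda\ne0$ and $z_0$ such that*
$$\Big\|\frac{\tau_1-z_0}{\Lambda}-Y(q)\Big\|_{L^2(K')}+\Big\|\frac{\tau_2-\tau_1}{\Lambda\delta}-Y'(q)v\Big\|_{L^2(K')}\lesssim\delta+\frac{\mathcal E}{\delta^2}.$$
*The threshold $\delta^2$ is sharp. For every analytic $\psi$ with $\psi'>0$, there are models with $\mathcal E=O(\delta^2)$ for which $\delta^2\tau_1$ converges to a positive multiple of $\psi(q)$.*

**Proof.** Steps 2 and 3 do not use $\theta\not\equiv0$. For every mechanical plant they therefore apply with $\ell=5$, $\theta_u\equiv0$, $k=3$ and $\phi=Y$. Take $\Omega$ to contain a neighborhood of the image of $K'$, and put $N=\|\gamma\|_{L^2(\Omega)}\gtrsim1$. By (18) and (19),
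$$\|\nabla F_\xi\|+\|F_v\|+\|F_\xi-\gamma\|\lesssim N\varepsilon_0$$
in $L^2(\Omega)$.

Let $\bar\gamma$ be the mean of $\gamma$. Poincaré's inequality gives $\|F_\xi-\bar\gamma\|\lesssim N\varepsilon_0$. For small $\varepsilon_0$, this implies $\bar\gamma\asymp N$. Thus $F^\circ=F-\bar\gamma\xi$ satisfies
$$\|\nabla F^\circ\|\lesssim\bar\gamma\,\varepsilon_0.\tag{20}$$

Next we compare $F$ with the encoder. Consider the point $\zeta+(\delta^2X,\delta W)$ with $|X|,|W|\le\rho$. By (17), both $\tau_1$ and $\delta^{-2}F$ differ there from $\alpha(\zeta)$ by $O(\gamma+E+|\operatorname{res}|)$. Squaring and integrating over $\zeta,X,W$ gives
$$\|\delta^2\tau_1-F\|\lesssim\delta^2\bar\gamma\tag{21}$$
on a neighborhood of $K'$. Take $\Lambda=\bar\gamma/\delta^2$. Since $\xi=Y(q)+O(\delta)$, the first estimate follows from (20), (21) and Poincaré's inequality.

For the second estimate, replace $\tau_2(s)$ by $\tau_1(s^+)$, at a cost of $O(\mathcal E)$ in $L^2(K'\times[-1,1])$. Integration along the flow gives
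$$\|F^\circ(s^+)-F^\circ(s)\|\lesssim\delta\,\|\nabla F^\circ\|.$$
Also, $\xi(s^+)-\xi(s)=\delta Y'(q)v+O(\delta^2)$. By (20) and (21),
$$\|\delta^2(\tau_2-\tau_1)-\bar\gamma\,\delta\,Y'v\|\lesssim\bar\gamma\,\delta\,\varepsilon_0,$$
which is the second estimate.

Finally, choose $\phi_\delta=\psi$ in Step 2. Then $\Delta=O(\delta^5)$ by (13) and $H_{uu}=O(\delta^4)$ by (14). The model constructed there has $\mathcal E=O(\delta^2)$, and $\delta^2\tau_1\to L\psi(q)$. ∎

**Remark 2.** This theorem connects the conclusions of [1] and [2]. At error of order $\delta^2$, every increasing analytic reparametrization of position is possible, as in continuous time. At error $o(\delta^2)$, only scaling and offset remain, as in discrete time. The coordinate selected is $Y(q)$.

### 3.2 Extension to Multi-Input Systems with General Input Matrices

Consider an analytic plant
$$\ddot q=a(q,v)+B(q)u,\qquad q\in\mathbb R^d,\quad u\in[-1,1]^d,$$
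where $B$ is invertible, with columns $b_1,\dots,b_d$. The data are as before, with $K$ a box. In (2), $\tau_1$ and $\tau_2$ now take values in $\mathbb R^d$, and $\hat b$ is replaced by a matrix $\hat B$.

We let $\hat B$ take values in a fixed compact convex set $\mathcal C$ of invertible matrices. The sparse models of [1] with bounded gains correspond to a set of diagonal matrices. Dense matrices are also allowed.

**Theorem 3.3.** *If $[b_i,b_j]\not\equiv0$ for some $i,j$, then $\mathcal E_*(\delta)\gtrsim\delta$ for every such $\mathcal C$. If in addition $\mathcal C$ contains the values of $B$ on $K$, then $\mathcal E_*(\delta)\asymp\delta$.*

**Proof.** For the upper bound, take
$$\tau_1=\delta^{-2}\big(q-\tfrac\delta2v\big),\qquad \tau_2=\delta^{-2}\big(q+\tfrac\delta2v\big).$$
Taylor expansion gives
$$\tau_1(s^+)=\tau_2(s)+O(\delta),\qquad \tau_2(s^+)=\delta^{-2}\big(q+\tfrac32\delta v\big)+a+Bu+O(\delta).$$
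So the choice $\hat B=B$ attains error $O(\delta)$.

For the lower bound, repeat Step 3 with $\xi=q-\frac\delta2v$. In rescaled time $t\in[0,2]$, write the deviation from the zero-input trajectory as $\delta^2x(t)$. Then
$$\ddot x=(B+\delta t\,dB[v])\,u(t)+\delta a_v\dot x+O(\delta^2),$$
where $dB[v]$ is the derivative of $B$ in the direction $v$. Moreover,
$$X=\int_0^2\big(\tfrac32-t\big)\ddot x\,dt,\qquad W=B(u+u')+O(\delta).$$
We have $\int_0^1(\frac12-t)\,dt=0$ and $\int_0^1(\frac12-t)t\,dt=-\frac1{12}$. Hence, for a bounded matrix $L_0$,
$$X=Bu+\delta L_0u-\delta\,\Theta Bu'+O(\delta^2),\qquad \Theta=\tfrac1{12}\big(a_v+dB[v]B^{-1}\big).$$
Inverting, for another bounded matrix $L_1$,
$$Bu=X+\delta(L_1X+\Theta W)+O(\delta^2).$$

The matrix $\gamma=\hat BB^{-1}$ is bounded. The argument for (19) now gives
$$F_\xi=\gamma+O(\delta+E),\qquad F_{\xi v}=O(\delta+E/\delta),\qquad \delta^{-2}F_v=\gamma\Theta+O(\delta+E/\delta).$$

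Suppose that $\mathcal E=o(\delta)$ along a sequence, and pass to a weak $L^2$ limit $\gamma_\infty$ of $\gamma$. Since $\mathcal C$ is closed and convex, $\gamma_\infty B\in\mathcal C$ almost everywhere, so $\gamma_\infty$ is invertible. By the first two estimates, $\gamma_\infty$ does not depend on $v$. By the third, each row of $\gamma_\infty\Theta$ has zero curl in $v$. The same is therefore true of $\Theta$.

The rows of $a_v$ are gradients in $v$. It follows that $dB[v]B^{-1}v'$ is symmetric in $v$ and $v'$. Taking $v=b_i$ and $v'=b_j$ gives $[b_i,b_j]=0$ on an open set. By analyticity, this contradicts the hypothesis. ∎

## 4 Results

This section applies the theorems to specific plants. The statements follow from the proofs above, and no simulation is involved.

### 4.1 Results for Single-Input Systems

**Optimal orders.** Table 2 shows that every row of Theorem 3.1 occurs. In each mechanical example, (3) gives $Y(q)=q$, so $r$, $c$ and $e$ can be read directly from the equation. The two examples containing $q\ddot q$ are taken on $q>0$.

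**Table 2.** Optimal error for specific plants.

| Plant | Equation | Order of $\mathcal E_*$ |
|---|---|---|
| Speed-dependent gain | $\ddot q=(1+\dot q^2)u$ | $\delta$ |
| Rayleigh oscillator | $\ddot q=-q+\dot q-\dot q^3+u$ | $\delta^2$ |
| Van der Pol oscillator | $\ddot q=-q+(1-q^2)\dot q+u$ | $\delta^3$ |
| Inverse-cube damping | $q\ddot q-\frac12\dot q^2+q^{-3}\dot q=u$ | $\delta^4$ |
| Pendulum | $\ddot q=-\sin q+u$ | $\delta^5$ |
| Duffing oscillator | $\ddot q=-q-q^3+u$ | $\delta^5$ |
| Quadratic spring | $\ddot q=-q+q^2+u$ | $\delta^7$ |
| An exactly representable plant | $q\ddot q-\frac12\dot q^2=u$ | zero error |

Adding any nonzero constant damping to the quadratic spring lowers its order from seven to five.

**Learned representations.** Consider a mechanism with inertia $\mathsf M(q)>0$ and actuator gain $\mathsf N(q)>0$:
$$\mathsf M\ddot q+\tfrac12\mathsf M'\dot q^2+\mathsf c(q)\dot q+\mathsf e(q)=\mathsf N u.$$
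Equation (3) gives the cube-root law
$$Y(q)=\int\big(\mathsf M^2/\mathsf N\big)^{1/3}dq.$$
Near-optimal encoders therefore recover $q$, up to scaling and offset, exactly when $\mathsf M^2/\mathsf N$ is constant. This holds for the torque-driven pendulum.

It fails for $\ddot q=-q+(2+\sin q)u$. The Euler discretization of this plant is
$$q^{t+2}=2q^{t+1}-(1+\delta^2)q^t+\delta^2(2+\sin q^t)u^t.$$
This satisfies the hypotheses of Theorem 3.2 of [1]. On Euler data, the method therefore recovers $q$ for every $\delta$. On exact samples of the same plant, near-optimal encoders converge instead to $\int(2+\sin q)^{-1/3}dq$. The discrepancy persists however fast the plant is sampled.

### 4.2 Results for Spacecraft Attitude

Consider a rigid body with inertia matrix $\mathsf J$ and three control torques. Choose attitude coordinates with $\dot q=\mathsf T(q)\omega$ and $\mathsf T(0)=I_3$, where $\omega$ is the body angular velocity. Then $B=\mathsf T\mathsf J^{-1}$.

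The columns of $B$ generate rotations about body-fixed axes. Up to sign, their brackets are $\mathsf T(\mathsf J^{-1}e_i\times\mathsf J^{-1}e_j)$, which are nonzero for $i\ne j$.

Near $q=0$, the matrix $B+B^{\top}$ is positive definite. So on a small box of attitudes, the convex hull of the values of $B$ is an admissible set $\mathcal C$. Theorem 3.3 gives $\mathcal E_*(\delta)\asymp\delta$ for every inertia matrix.

## 5 Discussion

For sampled second-order plants with one input, the results determine how far canonical-form learning can be pushed. The optimal error has one of six orders or vanishes, and a more expressive encoder cannot improve the order. For mechanical plants, identification up to scaling and offset persists, but the identified coordinate depends on the inertia and the actuator. Experiments on Euler-generated data cannot reveal this dependence.

The results concern the noiseless population objective as $\delta\to0$. The multi-input lower bound assumes that the learned gains lie in a fixed compact convex set of invertible matrices. We have not determined the possible orders for commuting actuators or for plants of order three and higher.
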